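# A Short Proof of Stability and Generalization for Distributed SGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed stochastic gradient descent ascent (Distributed-SGDA) trains a minimax model by alternating local steps with averaging over a network. Its generalization theory, due to Zhu, Sun, Shen, Du and Tao (2024), rests on two theorems: stability controls three generalization gaps, and the algorithm is stable on strongly-convex-strongly-concave (SC-SC) losses. We give short, self-contained proofs of both. The stability proof is one scalar recursion, with no consensus estimate and no spectral analysis. It uses the fact that a descent-ascent step of any size $\eta$ contracts distances up to an additive error of order $\eta^2$. For a fixed learning rate and $n$ samples per agent, we obtain stability $\mathcal O(\eta+1/n)$, whatever the topology and the number of local steps. Some parts of the original statements are false as printed. We prove corrected versions and give a counterexample for each correction.

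## 1 Introduction

**Table 1:** Comparison of bounds. $T$, $K$, $m$ and $n$ count rounds, local steps, agents and local samples. $C_W$ depends on the topology, and $\kappa=L/\mu$.

| Measure | Zhu et al. (2024) | This paper |
|---|---|---|
| Weak PD gap | $\sqrt2G\epsilon$ | the same (Thm. 1) |
| Excess primal gap | $G\sqrt{1+\kappa^2}\,\epsilon+\frac{4G^2}{\mu mn}$ | $G\sqrt{1+\kappa^2}\,\epsilon+\frac{G^2}{2\mu mn}$ (Thm. 1) |
| Strong PD gap | $G\sqrt{2+2\kappa^2}\,\epsilon$ | the same (Thm. 1) |
| Stability, fixed rate | $\mathcal O(C_W\eta K^2+K/n)$ | $\mathcal O(\eta+1/n)$ (Thm. 2) |
| Stability, decaying rates | $\mathcal O(C_W\sqrt K/T+1/n)$ | $\mathcal O(1/n)$ (Thm. 2) |

Generative adversarial networks (Goodfellow et al., 2014) and adversarial training (Madry et al., 2018) lead to minimax problems. When the data are spread over $m$ agents with distributions $\mathcal D_i$, the goal is
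$$\min_{x\in\Theta_x}\max_{y\in\Theta_y}F(x,y),\qquad F(x,y)=\frac1m\sum_{i=1}^m\mathbb E_{\xi_i\sim\mathcal D_i}f_i(x,y;\xi_i).$$
The agents see only a dataset $\mathcal S$ of independent samples $\xi_{i,l}\sim\mathcal D_i$, so they train on
$$F_{\mathcal S}(x,y)=\frac1{mn}\sum_{i=1}^m\sum_{l=1}^nf_i(x,y;\xi_{i,l}).$$

Zhu et al. (2024), cited below as [Z], control the discrepancy between the two problems through their Theorem 1 (Connection) and Theorem 2 (Argument stability). Their stability proof follows the network average of the local models. No agent evaluates a gradient at that average, so the proof must bound each agent's distance from it. This takes a long calculation with powers of the mixing matrix, and it prompts a question:

> ***Can these guarantees be proved without showing that the agents agree?***

They can. We compare each agent with the same agent in a run on neighboring data. Communication cannot increase the largest expected distance between such pairs, so only a single local step has to be analyzed.

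**Contribution.**

- *A short proof of argument stability.* One application of the AM–GM inequality gives a recursion valid for every learning rate. The bounds for fixed and decaying rates follow by induction.
- *A short proof of the connection.* One replacement identity handles all three gaps. A variance computation replaces the stability analysis of empirical maximizers in [Z]. It gains a factor of 8 and needs no saddle point.
- *An exact comparison with [Z].* The three generalization bounds, the fixed-rate stability bound and the order of the decaying-rate bound hold as stated there. The general product formula and the explicit decaying-rate formula are false as printed, and we prove them in corrected form. A sign in the definition of weak stability also needs correction.

We do not treat the results of [Z] on optimization error or on stability for nonconvex losses.

## 2 Related Work

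**Distributed Minimax Optimization.** Deng and Mahdavi (2021) and Sharma et al. (2022) study the convergence of Local-SGDA. Zhu et al. (2023) analyze the stability of decentralized SGDA through a consensus error, and [Z] extends that method to local updates. Wang et al. (2026) allow Markovian sampling, again with a consensus term in the minimax bounds.

**Stability and Generalization.** The replacement identity is due to Bousquet and Elisseeff (2002), and the coupling of two stochastic gradient runs to Hardt et al. (2016). For minimization, Richards and Rebeschini (2020) and Le Bars et al. (2024) compare the runs agent by agent and obtain graph-independent bounds. We take this idea from them. Xiao et al. (2022) use contraction up to an additive error for adversarial training.

For minimax problems on one machine, Farnia and Ozdaglar (2021) prove SC-SC stability when $\eta\le\mu/L^2$. Zhao et al. (2024) treat strongly monotone operators when $\eta<2\mu/L^2$. Lei et al. (2021) connect stability to primal-dual gaps through the population best response, a device we keep. Ozdaglar et al. (2022) introduce the primal gap metric, and Zeng et al. (2026) relax the gradient bound in the weak connection.

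Combining the known contraction with the agent-by-agent comparison gives inequality (2) below. For a fixed rate, that bound is uniform in time only if $\eta<2\mu/L^2$. Our additional ingredient is inequality (4), which covers all rates at once.

## 3 Problem Formulation

### 3.1 Distributed-SGDA Framework

Write $z=(x,y)$, $\Theta=\Theta_x\times\Theta_y$ and $g_i=(\nabla_xf_i,-\nabla_yf_i)$. The set $\Theta$ is closed and convex and contains $0$. The algorithm $\mathcal A(T,K,W)$ starts every agent at $z_i=0$. Round $t=1,\dots,T$ has two phases.

**(1) Local Update.** For $k=0,\dots,K-1$, agent $i$ draws a fresh uniform index $j\in\{1,\dots,n\}$ and sets
$$z_i\leftarrow z_i-\eta^t_k\,g_i(z_i;\xi_{i,j}).$$

**(2) Global Communication.** All agents simultaneously set $z_i\leftarrow\sum_h\omega_{ih}z_h$.

The output is $\mathcal A(\mathcal S)=\frac1m\sum_iz_i$. As is implicit in [Z], the iterates are taken to remain in $\Theta$. Our proofs also cover a projection onto $\Theta$ after each local step, since projection does not increase distances.

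**Assumption 1 (Mixing matrix).** The entries of $W=(\omega_{ih})$ are nonnegative, and each row sums to one.

[Z] also assumes symmetry and a spectral parameter $\lambda\in[0,1)$. We need neither.

### 3.2 Generalization Gap

Let $(x,y)=\mathcal A(\mathcal S)$, and put $R=\sup_{\hat y}F(\cdot,\hat y)$ and $R_{\mathcal S}=\sup_{\hat y}F_{\mathcal S}(\cdot,\hat y)$. Expectations are over the data and the algorithm, and all risks are assumed finite.

**Definition 1 (Generalization gaps).** The weak primal-dual (PD), strong PD and excess primal population risks are
$$\begin{aligned}
\Delta^{\rm w}&=\sup_{\hat y}\mathbb EF(x,\hat y)-\inf_{\hat x}\mathbb EF(\hat x,y),\\
\Delta^{\rm s}&=\mathbb E\Big[\sup_{\hat y}F(x,\hat y)-\inf_{\hat x}F(\hat x,y)\Big],\\
\Delta^{\rm ep}&=\mathbb E[R(x)-\inf R].
\end{aligned}$$
The empirical risks use $F_{\mathcal S},R_{\mathcal S}$ in place of $F,R$. The gaps $\zeta^{\rm w},\zeta^{\rm s},\zeta^{\rm ep}$ are the population risks minus the empirical ones.

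### 3.3 Algorithmic Stability

Two datasets are *neighboring* if they differ in at most one position at each agent. For a tuple $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$, put $f(z;\boldsymbol\xi)=\frac1m\sum_if_i(z;\xi_i)$.

**Definition 2 (Distributed algorithmic stability).** Let $(x,y)=\mathcal A(\mathcal S)$ and $(x',y')=\mathcal A(\mathcal S')$, computed with the same internal randomness. Each notion of $\epsilon$-stability requires its inequality for all neighboring $\mathcal S,\mathcal S'$.

(i) *Argument stability:* $\mathbb E_{\mathcal A}\|(x,y)-(x',y')\|\le\epsilon$.

(ii) *Primal stability:* $\mathbb E_{\mathcal A}\|x-x'\|\le\epsilon$.

(iii) *Weak stability:* for all $\boldsymbol\xi$ and $(\hat x,\hat y)\in\Theta$,
$$\mathbb E_{\mathcal A}[f(x,\hat y;\boldsymbol\xi)-f(x',\hat y;\boldsymbol\xi)]-\mathbb E_{\mathcal A}[f(\hat x,y;\boldsymbol\xi)-f(\hat x,y';\boldsymbol\xi)]\le\epsilon.$$

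**Remark 1.** In (iii), [Z] adds the two expectations. We show that argument stability implies weak stability with either sign. With the plus sign, however, weak stability alone does not bound $\zeta^{\rm w}$ (Example 1).

### 3.4 Assumptions and Notations

The following conditions are imposed on $\Theta$, for every agent and sample.

**Assumption 2 (Lipschitz continuity).** The loss $f_i(\cdot;\xi)$ is $G$-Lipschitz, and $\|g_i(\cdot;\xi)\|\le G$.

**Assumption 3 (Lipschitz smoothness).** The map $g_i(\cdot;\xi)$ is $L$-Lipschitz.

A function is *$\mu$-SC-SC* if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. We take $0<\mu\le L$ and write
$$\kappa=\frac L\mu,\qquad c=\frac{L\mu}{L+\mu},\qquad q(\eta)=\sqrt{1-2\mu\eta+L^2\eta^2},\qquad r_+=\max(r,0).$$
We number the local steps $s=1,\dots,TK$ in order of execution, with learning rates $\eta_s$.

## 4 Theoretical Results

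Section 4.1 states the connection, which is proved in Appendix B. Section 4.2 states the stability theorem, which is proved in Appendix C.

### 4.1 Connection in Distributed Setting

**Theorem 1 (Connection).** *Let $\mathcal A$ be any randomized distributed minimax algorithm, and let Assumption 2 hold.*

*(i) $\epsilon$-argument stability implies $\sqrt2G\epsilon$-weak stability, which implies $\zeta^{\rm w}\le\sqrt2G\epsilon$.*

*(ii) Under Assumption 3, if every $f_i$ is $\mu$-strongly concave in $y$, then $\epsilon$-primal stability implies*
$$\zeta^{\rm ep}\le G\sqrt{1+\kappa^2}\,\epsilon+\frac{G^2}{2\mu mn}.$$

*(iii) Under Assumption 3, if $F$ is $\mu$-SC-SC, then $\epsilon$-argument stability implies $\zeta^{\rm s}\le G\sqrt{2+2\kappa^2}\,\epsilon$.*

### 4.2 (Strongly) Convex-(Strongly) Concave Case

From here on, $\epsilon$ is the smallest argument stability constant of $\mathcal A(T,K,W)$.

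**Theorem 2 (Argument stability).** *Let Assumptions 1–3 hold, and let every $f_i$ be $\mu$-SC-SC. For arbitrary positive learning rates,*
$$\epsilon\le\sum_s\eta_s\Big(LG\eta_s+\frac{2G}n\Big)\prod_{r>s}(1-\mu\eta_r)_+,\tag{1}$$
$$\epsilon\le\frac{2G}n\sum_s\eta_s\prod_{r>s}q(\eta_r).\tag{2}$$

*(i) For every fixed learning rate $\eta>0$,*
$$\epsilon\le(1+\kappa)G\eta+\frac{2G}{\mu n}.$$

*(ii) Let $\eta^t_k=\frac1{(k+1)^\alpha t}$ with $\frac12<\alpha<1$. Put $H=\sum_{k=1}^Kk^{-\alpha}$ and $\beta=\frac{2\alpha}{2\alpha-1}$. If $\mu H>1$, then*
$$\epsilon\le\frac B{T+1}+\frac{2G}{\mu n},\qquad B=2(1+\kappa)G\,\frac{\mu H}{\mu H-1}.$$
*With no condition on $\mu H$, we have $\epsilon\le2G(1+1/\mu)e^{\beta L^2}/n$.*

**Remark 2.** The same bounds serve ***Local-DSGDA*** (general $W$), ***Local-SGDA*** ($\omega_{ih}=1/m$) and ***Decentralized-SGDA*** ($K=1$). Theorem 1 turns them into generalization bounds. The proof of (1) also works for $\mu=0$, where a fixed rate gives $\epsilon\le LG\eta^2TK+2G\eta TK/n$.

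We now compare with the three formulas in Theorem 2 of [Z]. Let $\Delta_s\ge0$ be the mean distance of the agents from their average before step $s$. Put
$$\bar H=1+\frac{K^{1-\alpha}}{1-\alpha},\qquad J=1+\frac{K^{3/2-\alpha}}{3/2-\alpha},\qquad P(h)=\frac{2GL\sqrt\beta}{ch-1}\Big(\frac J{\sqrt{1-\lambda}}+h\sqrt{\Lambda K}\Big).$$
Here $\Lambda=C_{\lambda^2}+C_\lambda/(1-\lambda)$, where
$$C_\lambda=\frac{(\alpha/e)^\alpha}{\lambda(-\ln\lambda)^\alpha}+\frac{2/e+2^\alpha}{\lambda(-\ln\lambda)}$$
and $C_0=0$ by the convention of [Z]. In this notation the printed formulas are
$$\epsilon\le2\sum_s\eta_s\Big(L\,\mathbb E\Delta_s+\frac Gn\Big)\prod_{r>s}(1-c\eta_r),\tag{Z0}$$
$$\epsilon\le\frac{2G}c\bigg(\frac{\eta LK^2}{2\sqrt{1-\lambda}}+\eta LK^2\sqrt{\frac{2\lambda}{(1-\lambda)(1-\lambda^2)}}+\frac Kn\bigg),\tag{Z1}$$
$$\epsilon\le\frac{P(\bar H)}{T+1}+\frac G{cn}.\tag{Z2}$$
They concern general, fixed and decaying rates respectively. As in the proof in [Z], $P(h)$ is used only when its denominator is positive.

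**Corollary 3 (The bounds in their original form).** *Under the hypotheses of Theorem 2:*

*(a) (Z0) holds, even with $\Delta_s$ deleted, if every $\eta_s\le\eta_*:=2(\mu-c)/(L^2-c^2)$.*

*(b) (Z1) holds as printed, for every $\eta>0$.*

*(c) (Z2) holds in the form $\epsilon\le\frac{P(H)}{T+1}+\frac{2G}{cn}$. If $0<\lambda<1$ and $\mu H\ge\frac54$, the printed coefficient $P(\bar H)$ may be kept.*

**Remark 3.** Each departure from the printed statement repairs a specific step of [Z].

- Lemma 2(ii) of [Z] asserts contraction by $1-c\eta$ for $\eta\le2/(L+\mu)$. But a step on $\frac\mu2(x^2-y^2)+\sqrt{L^2-\mu^2}\,xy$ multiplies distances by exactly $q(\eta)$, so the valid range is $\eta\le\eta_*$. Example 2 refutes (Z0) on the larger range. Inequality (1) replaces it at all rates.
- The last line of the derivation of (Z2) loses a factor of 2. Example 3 refutes the bound without that factor.
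- The same derivation uses $\bar H$ as a lower bound for $H$, although it is an upper bound. Example 4 shows that restoring the factor of 2 alone is not enough.

We do not determine whether $P(\bar H)$ can be kept when $\lambda>0$ and $\mu H<\frac54$. The order claimed in [Z] holds there too, by the last assertion of Theorem 2.

## 5 Conclusion

The argument stability of Distributed-SGDA follows from an inequality for one local step and the convexity of the norm.

**Does the network matter?** It affects optimization, but the stability bounds above hold for every mixing matrix.

**What does a large learning rate cost?** The descent-ascent map may stop contracting. With bounded gradients, this adds at most $(1+\kappa)G\eta$ to the stability bound, however long the algorithm runs.

---

Appendix A contains three elementary lemmas. Appendices B and C prove the theorems and the corollary. Appendix D gives the counterexamples, which the proofs do not use.

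## Appendix A. Preliminary

### A.1 Notation

View $\mathcal S$ as $n$ independent, identically distributed columns $\boldsymbol\xi_l=(\xi_{1,l},\dots,\xi_{m,l})$. Changing one column produces a neighboring dataset. In Lemma 1 and Appendix B, $l$ is an independent uniform index, $\boldsymbol\xi=\boldsymbol\xi_l$, and $\mathcal S'$ is $\mathcal S$ with column $l$ replaced by an independent copy.

### A.2 Important Lemmas

The first two lemmas are known (Bousquet and Elisseeff, 2002; Lin et al., 2020) and are used only for Theorem 1.

**Lemma 1 (Replacement).** *For a randomized map $w$ from datasets to $\Theta$,*
$$\mathbb E[(F-F_{\mathcal S})(w(\mathcal S))]=\mathbb E[f(w(\mathcal S');\boldsymbol\xi)-f(w(\mathcal S);\boldsymbol\xi)].$$

*Proof.* The dataset $\mathcal S'$ has the law of $\mathcal S$ and is independent of $\boldsymbol\xi$. Hence the first term on the right has mean $\mathbb EF(w(\mathcal S))$. Averaging the second term over $l$ gives $F_{\mathcal S}(w(\mathcal S))$. ∎

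**Lemma 2 (Best response).** *If $F$ is $L$-smooth and $\mu$-strongly concave in $y$, then $y^*(x)=\arg\max_{y\in\Theta_y}F(x,y)$ is $\kappa$-Lipschitz.*

*Proof.* Let $y=y^*(x)$ and $y'=y^*(x')$. Strong concavity, followed by the two first-order optimality conditions, gives
$$\begin{aligned}
\mu\|y-y'\|^2&\le\langle\nabla_yF(x,y')-\nabla_yF(x,y),\,y-y'\rangle\\
&\le\langle\nabla_yF(x,y')-\nabla_yF(x',y'),\,y-y'\rangle\le L\|x-x'\|\,\|y-y'\|.\qquad∎
\end{aligned}$$

Theorem 2 needs only the next lemma.

**Lemma 3 (One step).** *Under the hypotheses of Theorem 2, let $z,z'\in\Theta$, $u=z-z'$ and $v=g_i(z;\xi)-g_i(z';\xi)$. Then $\|u\|\le2G/\mu$, and for every $\eta>0$,*
$$\|u-\eta v\|\le q(\eta)\|u\|,\tag{3}$$
$$\|u-\eta v\|\le(1-\mu\eta)\|u\|+LG\eta^2.\tag{4}$$

*Proof.* We may assume $u\ne0$. Strong convexity and strong concavity at $z$ give
$$\langle g_i(z;\xi),u\rangle\ge f_i(x,y';\xi)-f_i(x',y;\xi)+\tfrac\mu2\|u\|^2.$$
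Adding the same inequality with $z,z'$ exchanged yields the classical monotonicity bound $\langle u,v\rangle\ge\mu\|u\|^2$ (cf. Rockafellar, 1970). Since $\|v\|\le2G$, we get $\|u\|\le2G/\mu$. We also get
$$\|u-\eta v\|^2\le(1-2\mu\eta)\|u\|^2+\eta^2\|v\|^2,$$
and $\|v\|\le L\|u\|$ proves (3).

Multiplying the two bounds on $\|v\|$ gives $\|v\|^2\le2LG\|u\|$. So by AM–GM,
$$\|u-\eta v\|\le\frac{\|u\|^2+\|u-\eta v\|^2}{2\|u\|}\le(1-\mu\eta)\|u\|+LG\eta^2.\qquad∎$$

## Appendix B. Proof of the Connection

*Proof of Theorem 1.* Write $(x,y)=\mathcal A(\mathcal S)$ and $(x',y')=\mathcal A(\mathcal S')$. For any neighboring pair, argument stability gives
$$\mathbb E_{\mathcal A}\big[\|x-x'\|+\|y-y'\|\big]\le\sqrt2\,\epsilon.\tag{5}$$

***Weak PD generalization gap.*** By Lipschitz continuity and (5), the expression in Definition 2(iii) is at most $\sqrt2G\epsilon$, with either sign. A difference of suprema is at most the supremum of the difference, so Lemma 1 gives
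$$\begin{aligned}
\zeta^{\rm w}&\le\sup_{\hat x,\hat y}\mathbb E\big[(F-F_{\mathcal S})(x,\hat y)-(F-F_{\mathcal S})(\hat x,y)\big]\\
&=\sup_{\hat x,\hat y}\mathbb E\big[f(x',\hat y;\boldsymbol\xi)-f(x,\hat y;\boldsymbol\xi)-f(\hat x,y';\boldsymbol\xi)+f(\hat x,y;\boldsymbol\xi)\big].
\end{aligned}$$
Conditionally on the data, this is the weak stability expression for the pair $(\mathcal S',\mathcal S)$. This proves (i).

***Excess primal generalization gap.*** We have $R(x)-R_{\mathcal S}(x)\le(F-F_{\mathcal S})(x,y^*(x))$. Lemma 1 with $w(\mathcal S)=(x,y^*(x))$, followed by Lemma 2, gives
$$\mathbb E[R(x)-R_{\mathcal S}(x)]\le G\sqrt{1+\kappa^2}\;\mathbb E\|x-x'\|.\tag{6}$$

It remains to bound $\mathbb E\inf R_{\mathcal S}-\inf R$. Fix $\hat x$, and put $y_0=y^*(\hat x)$ and $V=\nabla_y(F_{\mathcal S}-F)(\hat x,y_0)$. Optimality gives $\langle\nabla_yF(\hat x,y_0),\hat y-y_0\rangle\le0$ for all $\hat y\in\Theta_y$. Strong concavity of $F_{\mathcal S}$ therefore gives
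$$F_{\mathcal S}(\hat x,\hat y)-F_{\mathcal S}(\hat x,y_0)\le\langle V,\hat y-y_0\rangle-\frac\mu2\|\hat y-y_0\|^2\le\frac{\|V\|^2}{2\mu}.$$
The vector $V$ is an average of $mn$ independent centered vectors, each with second moment at most $G^2$. Maximizing over $\hat y$ and taking expectations yields
$$\mathbb E\inf R_{\mathcal S}\le\mathbb ER_{\mathcal S}(\hat x)\le R(\hat x)+\frac{G^2}{2\mu mn}.$$
Take the infimum over $\hat x$ and add (6) to obtain (ii).

***Strong PD generalization gap.*** Inequality (6) used strong concavity of $F$ only. Applied to $-f$ with the players exchanged, it gives
$$\mathbb E\Big[\inf_{\hat x}F_{\mathcal S}(\hat x,y)-\inf_{\hat x}F(\hat x,y)\Big]\le G\sqrt{1+\kappa^2}\;\mathbb E\|y-y'\|.$$
Add this to (6) and use (5) to obtain (iii). ∎

## Appendix C. Proof in the (Strongly) Convex-(Strongly) Concave Case

### C.1 Proof of Stability

*Proof of Theorem 2.* Run the algorithm on two neighboring datasets with the same indices. Let
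$$d_s=\max_i\mathbb E\|z_i-z_i'\|,$$
measured after step $s$ and any communication that immediately follows it. Then $d_0=0$. By convexity of the norm, communication does not increase this maximum, and the expected distance between the outputs is at most $d_{TK}$.

At a local step, an agent uses different samples in the two runs with probability at most $1/n$. Changing the sample moves its update by at most $2G\eta_s$. Thus (4) gives
$$d_s\le(1-\mu\eta_s)_+\,d_{s-1}+LG\eta_s^2+\frac{2G\eta_s}n.\tag{7}$$
Unrolling proves (1). Using (3) in place of (4) proves (2).

Put $M=(1+\kappa)G$ and $b(\tau)=M\tau+\frac{2G}{\mu n}$. Whenever $\eta_s\le\tau$,
$$d_s-b(\tau)\le(1-\mu\eta_s)_+\big(d_{s-1}-b(\tau)\big).\tag{8}$$
If $\mu\eta_s\le1$, this holds because the last two terms of (7) sum to at most $\mu\eta_sb(\tau)$. If $\mu\eta_s>1$, it holds because $d_s\le2G/\mu\le M\tau$.

**(i) Fixed learning rates.** Take $\tau=\eta$ in (8). By induction, $d_s\le b(\eta)$ for all $s$.

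**(ii) Decaying learning rates.** Suppose $a=\mu H>1$, so that $B=2aM/(a-1)\ge M$. We show by induction that
$$D_t:=d_{tK}-\frac{2G}{\mu n}\le\frac B{t+1}.$$
This is clear for $t=0$. Apply (8) throughout round $t$ with $\tau=1/t$. The product of the $K$ multipliers lies between $0$ and $e^{-a/t}\le t/(t+a)$. Hence $D_{t-1}\le B/t$ implies
$$D_t\le\frac Mt+\frac{B-M}{t+a}=\frac B{t+a}\Big(1+\frac{a-1}{2t}\Big)\le\frac B{t+1},$$
where the last step uses $2t\ge t+1$.

For the unconditional bound, use $q(\eta)\le e^{-\mu\eta+L^2\eta^2/2}$ and $\sum_s\eta_s^2\le\beta\pi^2/6\le2\beta$ in (2). Since $\eta_s\le1$, we also have $\eta_s\le(1+1/\mu)(1-e^{-\mu\eta_s})$. Therefore
$$\epsilon\le\frac{2G}n\Big(1+\frac1\mu\Big)e^{\beta L^2}\sum_s(1-e^{-\mu\eta_s})\prod_{r>s}e^{-\mu\eta_r},$$
and the sum telescopes to at most $1$. ∎

### C.2 Proof of the Original Form

*Proof of Corollary 3.* We use $c<\mu$ and $cM=GL$.

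(a) Expanding shows that $q(\eta)^2\le(1-c\eta)^2$ exactly when $\eta\le\eta_*$. Also $\eta_*\le2/(L+c)\le1/c$. Now apply (2).

(b) The right side of (Z1) is at least $GL\eta/c+2G/(cn)\ge b(\eta)$.

(c) We have $H\le\sum_{k=1}^Kk^{1/2-\alpha}\le J$. The function $a\mapsto a/(a-1)$ decreases on $(1,\infty)$, so for $cH>1$,
$$B\le2M\frac{cH}{cH-1}=\frac{2GLH}{cH-1}\le P(H).$$

If $0<\lambda<1$, the inequality $\lambda(-\ln\lambda)^p\le(p/e)^p$ for $p=\alpha,1$ gives $C_\lambda\ge3+\sqrt2e$. Hence $\beta\Lambda\ge25$ and $P(\bar H)\ge10GL/c=10M$. Finally, $B\le10M$ when $\mu H\ge\frac54$. ∎

## Appendix D. Counterexamples to the Printed Statements

All examples have $m=1$ and scalar $x,y$, so $\Delta_s=0$ and $\lambda=\Lambda=0$. Examples 2–4 use
$$\mathcal S=(0,\dots,0,1),\qquad\mathcal S'=(0,\dots,0,-1),\qquad f(x,y;\xi)=\tfrac\mu2(x^2-y^2)+\phi_\xi(x,y).$$
In those examples the iterates stay in $\Theta$ without projection, and all rates are at most $2/(L+\mu)$.

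**Example 1 (The sign in weak stability).** Let $f=\xi(x-y)$ on $[-1,1]^2$, with $\xi$ uniform on $\{\pm1\}$. Let the algorithm output $x=y=-\bar\xi$, where $\bar\xi$ is the sample mean. With a plus sign in Definition 2(iii) the two terms cancel, so the algorithm would be $0$-weakly stable. Yet $F=0$ and the weak PD empirical risk is $-2/n$, so $\zeta^{\rm w}=2/n$.

**Example 2 (The range of (Z0)).** Take $\phi_0=xy$ and $\phi_{\pm1}=\pm x$ on $[-\frac12,\frac12]^2$, with $G=L=1+\mu$. Let $K=1$, $n=T=2$ and $\eta=\frac14$. The four equally likely index sequences give final distances
$$0,\qquad2\eta,\qquad2\eta\sqrt{(1-\mu\eta)^2+\eta^2},\qquad2\eta(2-\mu\eta).$$
As $\mu\to0$, their mean tends to $\frac\eta2(3+\sqrt{1+\eta^2})>2\eta$. The right side of (Z0) tends to $2\eta$. So (Z0) fails for small $\mu>0$.

**Example 3 (The factor of 2 in (Z2)).** Take $\mu=\frac14$, $n=13$ and $\phi_\xi=\xi x+\frac38\min(\xi x,0)^2$ on $[-1,1]^2$. Then $L=1$, $c=\frac15$ and $G=\sqrt{26}/4$.

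The run on $\mathcal S$ has $y=0$ and $x\in[-1,0]$, and the run on $\mathcal S'$ is its mirror image. Each step multiplies $\mathbb Ex+\frac14$ by $1-\frac4{13}\eta_s$. Since $\sum_s\eta_s$ diverges, the expected distance tends to $\frac12$ as $T\to\infty$, for every $K$ and $\alpha$. The right side of (Z2) tends to $G/(cn)=5\sqrt{26}/52<\frac12$, whether its coefficient is $P(\bar H)$ or $P(H)$.

**Example 4 (The coefficient in (Z2)).** When $\Lambda=0$ and the other parameters are fixed, $c\bar H\to\infty$ and $P(\bar H)\to0$ as $\alpha\uparrow1$. By continuity in $\alpha$, it suffices to construct an instance with $\epsilon>2G/(cn)$ at $\alpha=1$. We take $T=2$.

*The losses.* The function $\max_{|p|\le3}(px-3|y-p|)$ is Lipschitz, convex in $x$ and concave in $y$, and it equals $xy$ on $[-3,3]^2$. Convolve it with a smooth radial probability density supported in the unit disk. Then multiply by a constant $\gamma\in(0,\frac12]$ small enough that the gradient is bounded by $1$ and is $1$-Lipschitz. Call the result $\phi_0$; it equals $\gamma xy$ on $[-2,2]^2$.

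Let $\phi_{\pm1}=\psi(\pm x)$, where $\psi'(x)=\min(1,(1+x)_+)$. Put $\rho=\sqrt{1+\gamma^2/4}$ and fix $a$ with $\rho(1-e^{-a})>1$. For large $K$, set $\mu=a/H$ and $L=1+\mu$.

*The domain.* Each field $g_1(\cdot;\xi)$ has the form $\mu z+h(z)$, with $\|h\|\le1$ and $\langle h(z),z\rangle\ge-1$. So step $s$ increases $\|z\|^2$ by at most $3\eta_s$, and $\|z\|^2\le9H/2$ throughout. Let $\Theta$ be the square circumscribing this disk. We may take $G=1+3\mu\sqrt H$, which tends to $1$ as $K\to\infty$.

*The distance.* The differing sample is drawn at step $s$ and at no other step with probability $\frac1n(1-\frac1n)^{2K-1}$. On this event the runs stay at $0$ until step $s$, when they move to $(\mp\eta_s,0)$. They then remain in $[-2,2]^2$, because $\prod_r\sqrt{1+\gamma^2\eta_r^2}<2$.

Each later step multiplies their distance by $\sqrt{(1-\mu\eta_r)^2+\gamma^2\eta_r^2}$. This factor is at least $1-\mu\eta_r$, and at the first step of round 2 it is at least $\rho(1-\mu\eta_r)$. Put $p_t=\prod_k(1-\mu\eta^t_k)$. Summing over $s$ and telescoping gives
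$$\liminf_{n\to\infty}n\epsilon\ge\frac2\mu\big[\rho(1-p_1)p_2+1-p_2\big].$$
As $K\to\infty$ we have $p_t\to e^{-a/t}$, so the bracket tends to a number greater than $1$. On the other hand, $2G/c=\frac2\mu\,G(1+\mu/L)$, and $G(1+\mu/L)\to1$. Choosing $K$ large and then $n$ large gives $\epsilon>2G/(cn)$.

## References

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

Y. Deng and M. Mahdavi. Local stochastic gradient descent ascent: Convergence analysis and communication efficiency. *AISTATS*, 2021.

F. Farnia and A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. *ICML*, 2021.

I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.

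Y. Lei, Z. Yang, T. Yang, and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.

T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

A. Ozdaglar, S. Pattathil, J. Zhang, and K. Zhang. What is a good metric to study generalization of minimax learners? *NeurIPS*, 2022.

D. Richards and P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*, 21, 2020.

R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.*, 18, 1970.

P. Sharma, R. Panda, G. Joshi, and P. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. *ICML*, 2022.

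J. Wang, Z. Wen, P. Luo, D. Li, and T. Sun. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701, 2026.

J. Xiao, Y. Fan, R. Sun, J. Wang, and Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. *NeurIPS*, 2022.

S. Zeng, Y. Lei, and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

E. Zhao, T. Chavdarova, and M. Jordan. Learning variational inequalities from data: Fast generalization rates under strong monotonicity. arXiv:2410.20649, 2024.

M. Zhu, L. Shen, B. Du, and D. Tao. Stability and generalization of the decentralized stochastic gradient descent ascent algorithm. *NeurIPS*, 2023.

[Z] M. Zhu, Y. Sun, L. Shen, B. Du, and D. Tao. Stability and generalization for distributed SGDA. arXiv:2411.09365, 2024.
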